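# A short convergence proof for a conjugate gradient CQ algorithm in signal processing and image restoration

Claude

*Autonomous unpublished manuscript*

The split feasibility problem is a common model for recovering signals and images from degraded data. Huang and Liu proposed a relaxed CQ algorithm with two conjugate gradient directions for this problem and stated a weak-convergence theorem. This article gives a short, self-contained proof of that theorem. The three substeps of the algorithm are written as one recursion, which is controlled by one summation. The setting is the original one: the problem is consistent, and the convex constraint functions have subdifferentials that are bounded on bounded sets. We assume that the step-size factors stay away from 0 and 4 and that the conjugate gradient parameters tend to zero. The other two of the four original conditions are not needed. One example shows that a monotonicity claim in the original proof is false. Another shows that the bound on the subdifferentials cannot be omitted in infinite dimensions.

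**KEYWORDS**

split feasibility problem, relaxed CQ algorithm, conjugate gradient method, weak convergence, signal processing

## 1 Introduction

Many restoration tasks ask for a signal $\omega$ that satisfies a prior constraint and whose image under a degradation operator agrees with the observed data. They are instances of the split feasibility problem (SFP) of Censor and Elfving [1]:

$$\text{find } \omega\in C \text{ such that } \mathcal A\omega\in Q. \tag{1}$$

Here $\mathcal A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and

$$C=\{\omega\in H_1: c(\omega)\le 0\},\qquad Q=\{u\in H_2: q(u)\le 0\}$$

for real-valued convex functions $c$ and $q$. We write $\Omega$ for the solution set.

In 2002, Byrne [2] introduced the CQ algorithm, which uses the projections onto $C$ and $Q$. In 2004, Yang [3] replaced these sets, at the current iterate $\omega_i$, by

$$\begin{aligned}
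C_i&=\{\omega\in H_1: c(\omega_i)\le\langle\zeta_i,\omega_i-\omega\rangle\}, &&\zeta_i\in\partial c(\omega_i),\\
Q_i&=\{u\in H_2: q(\mathcal A\omega_i)\le\langle\vartheta_i,\mathcal A\omega_i-u\rangle\}, &&\vartheta_i\in\partial q(\mathcal A\omega_i).
\end{aligned} \tag{2}$$

In 2012, López et al. [4] gave a step size that does not involve $\|\mathcal A\|$. In 2020, Kesornprom et al. [5] used two gradient steps before each projection. Conjugate gradient directions were added to fixed-point iterations by Sakurai and Iiduka [6] and by Dong and Yuan [7].

In 2022, Huang and Liu [8] combined these ideas in Algorithm 1 below, using

$$\begin{aligned}
f_i(\omega)&=\tfrac12\|(I-P_{C_i})\omega\|^2+\tfrac12\|(I-P_{Q_i})\mathcal A\omega\|^2,\\
\nabla f_i(\omega)&=(I-P_{C_i})\omega+\mathcal A^*(I-P_{Q_i})\mathcal A\omega .
\end{aligned} \tag{3}$$

Their Theorem 3.1 asserts weak convergence when the conjugate gradient parameters merely tend to zero, with no summability assumption. Theirs is the only argument for this theorem that we know. It bounds the two directions by induction, proves a Lipschitz estimate, and estimates each substep separately. After its Eq. 19, it discards error terms that are only claimed to tend to zero, and concludes that $\|\omega_{i+1}-z\|\le\|\omega_i-z\|$ for $z\in\Omega$. This inequality is false in general (Section 4.1).

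Our proof lists all the points visited by the algorithm in a single sequence. This sequence obeys a heavy-ball recursion [9] whose momentum is delayed by three steps, so one lemma treats both gradient steps and the projection together. The induction, the Lipschitz lemma and the separate estimates are then unnecessary.

The device of summing the positive parts of a recursive inequality comes from the analysis of inertial methods by Alvarez and Attouch [10]. The closest results we know are those of Maulén et al. [11], for one-step inertia with nondecreasing parameters, and of Combettes and Glaudin [12], whose general theorem allows longer memory under a summability condition on the iterates. The last two steps of our proof are the usual feasibility argument for relaxed CQ methods [3, 4] and the argument of Opial [13]. Both are written out, and no convergence result is quoted.

Section 2 contains the setting and two lemmas. Section 3 proves the theorem. Section 4 gives two examples, on which the proof does not depend, and Section 5 concludes.

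## 2 Preliminaries

The symbol $\rightharpoonup$ denotes weak convergence, and $r^+=\max\{r,0\}$. We begin with a textbook property of projections.

**Lemma 2.1.** *Let $K$ be a closed convex subset of a real Hilbert space, and let $w\in K$. Every point $x$ satisfies*

$$\langle x-P_Kx,\,x-w\rangle\ge\|x-P_Kx\|^2 .$$

*Proof.* On $[0,1]$, the function $t\mapsto\|x-P_Kx-t(w-P_Kx)\|^2$ is smallest at $t=0$. Hence $\langle x-P_Kx,\,w-P_Kx\rangle\le0$, which is the claim. ∎

**Definition 1.** *A vector $\zeta$ is a subgradient of a convex function $G$ at $w$, written $\zeta\in\partial G(w)$, if $G(x)\ge G(w)+\langle\zeta,x-w\rangle$ for all $x$.*

In particular, $C\subseteq C_i$ and $Q\subseteq Q_i$. Also, if $\partial G(w)\neq\varnothing$ and $w_k\rightharpoonup w$, then $G(w)\le\liminf_k G(w_k)$.

We work under the standing assumption of relaxed CQ methods:

**(S)** *The functions $c$ and $q$ have a subgradient at every point, and $\partial c$ and $\partial q$ are bounded on bounded sets.*

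This holds automatically in finite dimensions. Huang and Liu do not list it among their numbered conditions, but they use it at Eqs. 24, 25 of [8]. Section 4.2 shows that their theorem is false without the boundedness in (S).

The main estimate is the following.

**Lemma 2.2.** *Let $\frac12<\kappa\le1$ and $\delta=2\kappa-1$. In a real Hilbert space, let $z$ be a point, let $\{x_n\}_{n\ge1}$ be a sequence, and put $v_n=x_{n+1}-x_n$. Suppose that, for all large $n$,*

$$v_n=-g_n+b_nv_{n-3},\qquad \langle g_n,x_n-z\rangle\ge\kappa\|g_n\|^2,\qquad 0\le b_n\le\frac{\delta}{10}. \tag{4}$$

*Then $\sum_n\|v_n\|^2<\infty$, and $\lim_n\|x_n-z\|$ exists.*

*Proof.* Choose $m\ge3$ so that Eq. 4 holds for $n>m$. Put

$$r_n=\langle v_n,x_n-z\rangle+\kappa\|v_n\|^2,\qquad R_N=\sum_{n=1}^N r_n^+,\qquad S_N=\sum_{n=1}^N\|v_n\|^2 .$$

Expanding the square gives

$$\|x_{n+1}-z\|^2=\|x_n-z\|^2+2r_n-\delta\|v_n\|^2, \tag{5}$$

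and summing Eq. 5 gives

$$\delta S_N\le\|x_1-z\|^2+2R_N. \tag{6}$$

For $n>m$, substitute $g_n=b_nv_{n-3}-v_n$ in the middle relation of Eq. 4, and use $\|g_n\|^2\ge\|v_n\|^2-2b_n\langle v_{n-3},v_n\rangle$. Since $x_n=x_{n-3}+v_{n-3}+v_{n-2}+v_{n-1}$, we obtain

$$\begin{aligned}
r_n&\le b_n\langle v_{n-3},\,x_n-z+2\kappa v_n\rangle\\
&=b_n\big(r_{n-3}+\langle v_{n-3},\,(1-\kappa)v_{n-3}+v_{n-2}+v_{n-1}+2\kappa v_n\rangle\big).
\end{aligned}$$

Take positive parts and sum over $m<n\le N$. The four coefficients in the last inner product are nonnegative and add up to $3+\kappa\le4$. By the Cauchy–Schwarz inequality, $\sum_{m<n\le N}\|v_{n-3}\|\,\|v_{n-j}\|\le S_N$ for $j=0,1,2,3$. Using Eq. 6 and $\delta\le1$, we get

$$R_N-R_m\le\frac{\delta}{10}\,(R_N+4S_N)\le\frac{9}{10}R_N+\frac25\|x_1-z\|^2 .$$

Hence $\{R_N\}$ is bounded, and so is $\{S_N\}$ by Eq. 6. By Eq. 5, the sequence $\|x_{N+1}-z\|^2-2R_N$ is nonincreasing. It is bounded below and $\{R_N\}$ converges, so $\|x_N-z\|$ converges. ∎

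## 3 Algorithm and convergence

We recall the method of Huang and Liu [8].

**Algorithm 1.** *Take any $\omega_1,d_1,\hat d_1\in H_1$, and parameters $\alpha_1,\alpha_2,\beta_i,\hat\beta_i,\theta_i\in(0,1)$ and $\rho_i\in(0,4)$. For $i\ge1$, choose any subgradients in Eq. 2 and compute*

$$\begin{aligned}
d_{i+1}&=-\tau_i\nabla f_i(\omega_i)+\alpha_1\beta_id_i, & y_i&=\omega_i+d_{i+1},\\
\hat d_{i+1}&=-\varphi_i\nabla f_i(y_i)+\alpha_2\hat\beta_i\hat d_i, & z_i&=y_i+\hat d_{i+1},\\
\omega_{i+1}&=P_{C_i}(z_i),
\end{aligned}$$

*with the step sizes*

$$\tau_i=\frac{\rho_if_i(\omega_i)}{\|\nabla f_i(\omega_i)\|^2+\theta_i},\qquad \varphi_i=\frac{\rho_if_i(y_i)}{\|\nabla f_i(y_i)\|^2+\theta_i}.$$

The theorem in [8] imposes four conditions:

- (C1) $\inf_i\rho_i(4-\rho_i)>0$;
- (C2) $\theta_i\to0$;
- (C3) $\beta_i\to0$ and $\hat\beta_i\to0$;
- (C4) the sequences $\{(I-P_{C_i})\omega_i\}$ and $\{(I-P_{Q_i})\mathcal A\omega_i\}$ are bounded.

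The following statement contains that theorem.

**Theorem 3.1.** *Suppose that $\Omega\ne\varnothing$ and that (S), (C1) and (C3) hold. Then the sequence $\{\omega_i\}$ of Algorithm 1 converges weakly to a point of $\Omega$.*

*Proof.* By (C1), $\inf_i\rho_i>0$ and $\sup_i\rho_i<4$. Hence $\kappa=\min\{1,\,2/\sup_i\rho_i\}$ lies in $(\frac12,1]$. Fix $z\in\Omega$.

First, we apply Lemma 2.2 to the sequence $\{x_n\}=\omega_1,y_1,z_1,\omega_2,y_2,z_2,\dots$, with the following data.

| $n$ | $x_n$ | $v_n$ | $g_n$ | $b_n$ |
|---|---|---|---|---|
| $3i-2$ | $\omega_i$ | $d_{i+1}$ | $\tau_i\nabla f_i(\omega_i)$ | $\alpha_1\beta_i$ |
| $3i-1$ | $y_i$ | $\hat d_{i+1}$ | $\varphi_i\nabla f_i(y_i)$ | $\alpha_2\hat\beta_i$ |
| $3i$ | $z_i$ | $\omega_{i+1}-z_i$ | $z_i-P_{C_i}z_i$ | $0$ |

Algorithm 1 says that $v_n=-g_n+b_nv_{n-3}$ for $n\ge4$, and (C3) gives $b_n\to0$. It remains to check the middle relation of Eq. 4.

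In the third row it follows from Lemma 2.1, since $z\in C_i$ and $\kappa\le1$. In the first two rows, $g_n=t\nabla f_i(x_n)$ with $t\ge0$ and $t\|\nabla f_i(x_n)\|^2\le\rho_if_i(x_n)$. Since $z\in C_i$ and $\mathcal Az\in Q_i$, Lemma 2.1 applied to both terms of $\nabla f_i$ gives

$$\langle g_n,x_n-z\rangle\ge2t f_i(x_n)\ge\frac{2}{\rho_i}\|g_n\|^2\ge\kappa\|g_n\|^2. \tag{7}$$

Thus Lemma 2.2 applies. It shows that $\lim_i\|\omega_i-z\|$ exists for every $z\in\Omega$, so $\{\omega_i\}$ is bounded. It also shows that $v_n\to0$, and therefore $g_n\to0$.

Next, we show that every weak cluster point of $\{\omega_i\}$ lies in $\Omega$. The first inequality in Eq. 7, with $n=3i-2$, gives $\tau_if_i(\omega_i)\to0$. Projections are nearest points, so $\|\nabla f_i(\omega_i)\|\le(1+\|\mathcal A\|^2)\|\omega_i-z\|$, which is bounded. Consequently,

$$\rho_if_i(\omega_i)^2=\tau_if_i(\omega_i)\big(\|\nabla f_i(\omega_i)\|^2+\theta_i\big)\to0,$$

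and so $f_i(\omega_i)\to0$. By (S), the sequences $\{\zeta_i\}$ and $\{\vartheta_i\}$ are bounded. Eq. 2, applied to the points $P_{C_i}\omega_i$ and $P_{Q_i}\mathcal A\omega_i$, now yields

$$c(\omega_i)\le\langle\zeta_i,(I-P_{C_i})\omega_i\rangle\to0,\qquad q(\mathcal A\omega_i)\le\langle\vartheta_i,(I-P_{Q_i})\mathcal A\omega_i\rangle\to0 .$$

If $\omega_{i_k}\rightharpoonup p$, then $\mathcal A\omega_{i_k}\rightharpoonup\mathcal Ap$. By the observation after Definition 1, $c(p)\le0$ and $q(\mathcal Ap)\le0$. Thus $p\in\Omega$.

Finally, let $p$ and $p'$ be weak cluster points of $\{\omega_i\}$. Both lie in $\Omega$, so

$$2\langle\omega_i,p-p'\rangle=\|\omega_i-p'\|^2-\|\omega_i-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Its limit equals both $2\langle p,p-p'\rangle$ and $2\langle p',p-p'\rangle$, so $p=p'$. The bounded sequence $\{\omega_i\}$ therefore has exactly one weak cluster point, and it converges weakly to this point of $\Omega$. ∎

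**Remark 1.** Condition (C3) was used only to ensure that $\alpha_1\beta_i$ and $\alpha_2\hat\beta_i$ are at most $(2\kappa-1)/10$ for large $i$. This weaker condition can therefore replace (C3) in Theorem 3.1. For the value $\rho_i=1.1$ used in the signal experiment of [8], the bound is $1/10$.

## 4 Examples

Both examples have $H_1=H_2$, $\mathcal A=I$ and $d_1=\hat d_1=0$, and both satisfy (C1)–(C4).

### 4.1 The distance to a solution can increase

On $\mathbb R$, take $c\equiv0$ and $q(u)=u$, so that $C_i=\mathbb R$ and $Q_i=(-\infty,0]$. Let $\omega_1=1$, $\rho_i=3$ and $\theta_i=\beta_i=\hat\beta_i=1/(i+1)$. Then $\tau_1=1$, $d_2=-1$, $\hat d_2=0$ and $\omega_2=0$. From then on both gradients vanish, and

$$d_{i+1}=\alpha_1\beta_id_i<0,\qquad \omega_{i+1}=\omega_i+d_{i+1}.$$

For the solution $z=0$, we therefore have $|\omega_{i+1}-z|>|\omega_i-z|$ for every $i\ge2$. This contradicts the inequality asserted after Eq. 19 of [8].

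### 4.2 The bound on the subdifferentials cannot be omitted

We construct continuous convex functions $c$ and $q$, with $\Omega\neq\varnothing$, for which a run of Algorithm 1 converges weakly to a point outside $\Omega$. Such functions have subgradients everywhere, so only the boundedness in (S) fails. The orbit is the Gaussian-curve sequence of Bauschke and Tung [14].

In $L^2(\mathbb R)\oplus\mathbb R$, let $h=(0,1)$ and

$$t_k=\sum_{l<k}\frac1l,\qquad a_k=\exp\Big(-\sum_{l<k}\frac1{l^2}\Big),\qquad u_k=\big((4/\pi)^{1/4}e^{-2(\,\cdot\,-t_k)^2},\,0\big).$$

Then $\langle u_j,u_k\rangle=e^{-(t_j-t_k)^2}$, $u_k\rightharpoonup0$, and $a_k$ decreases to some $a>0$. Put $w_k=a_ku_k$, $s_k=w_k-w_{k+1}\ne0$, $s_0=0$ and $X_k=\{h,w_{k+1},w_{k+2},\dots\}$. The square of a sum of positive numbers is at least the sum of their squares, which gives

$$\langle u_k,w_j-w_k\rangle\le0\ \text{ for all } j,\qquad \langle s_k,x-w_{k+1}\rangle\le0\ \text{ for } x\in X_k . \tag{8}$$

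The first inequality is strict for $j>k$.

For $0<\varepsilon_k<1/k$, define

$$p_k=\tfrac23(s_k-\alpha_1\varepsilon_ks_{k-1})-\varepsilon_ku_k,\qquad \rho_k=\frac{3(\|p_k+\varepsilon_ku_k\|^2+\varepsilon_k)}{\|p_k\|^2+\varepsilon_k^2},$$

$$c_k(x)=1+\varepsilon_k^{-1}\langle u_k,x-w_k\rangle,\qquad q_k(x)=\langle p_k,x-w_k+p_k\rangle .$$

Fix $k$ and let $\varepsilon_k\to0$. Then $p_k\to\frac23s_k$ and $\rho_k\to3$, while $c_k(h)$ and $c_k(w_{k+1})$ tend to $-\infty$. Moreover, $q_k(x)$ tends to $\frac23\langle s_k,x-w_{k+1}\rangle-\frac29\|s_k\|^2$ uniformly on the bounded set $X_k$. By Eq. 8, we can therefore fix $\varepsilon_k$ so that

$$p_k\ne0,\qquad 2\le\rho_k\le\tfrac72,\qquad c_k(h)\le0,\qquad c_k(w_{k+1})\le0,\qquad q_k\le0\text{ on }X_k .$$

Next choose $\mu_k>0$ successively, so small that $\mu_k\|p_k\|\le1$ and $\mu_kq_k(w_j)\le\mu_j\|p_j\|^2$ for all $j<k$. Set

$$c=\max\Big\{1-\langle h,\cdot\rangle,\ \sup_k c_k\Big\},\qquad q=\sup_k\mu_kq_k .$$

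Both functions are convex and nonpositive at $h$, so $h\in\Omega$. The function $q$ is 1-Lipschitz. On every ball of radius $a/2$, we have $c_k\to-\infty$ uniformly. Thus $c$ is locally a maximum of finitely many affine functions, and it is continuous.

By Eq. 8 and the choices above, $c(w_k)=c_k(w_k)=1$ and $q(w_k)=\mu_kq_k(w_k)$. At $w_k$ we may therefore take $\zeta_k=u_k/\varepsilon_k$ and $\vartheta_k=\mu_kp_k$. This gives $C_k=\{c_k\le0\}$ and $Q_k=\{q_k\le0\}$, with

$$(I-P_{C_k})w_k=\varepsilon_ku_k,\qquad (I-P_{Q_k})w_k=p_k .$$

Run Algorithm 1 from $\omega_1=w_1$ with $\theta_k=\beta_k=\hat\beta_k=\varepsilon_k$. Suppose that $\omega_k=w_k$, $d_k=-s_{k-1}$ and $\hat d_k=0$, as is the case for $k=1$. Then $\tau_k=\frac32$ and $d_{k+1}=-s_k$, so $y_k=w_{k+1}\in C_k\cap Q_k$. It follows that $\hat d_{k+1}=0$ and $\omega_{k+1}=w_{k+1}$. By induction, $\omega_k=w_k\rightharpoonup0$. However, $c(0)\ge1$, so $0\notin\Omega$.

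## 5 Conclusion

The algorithm of Huang and Liu is a single recursion with delayed momentum, and its weak convergence follows from one summation and the standard cluster-point argument. For consistent problems satisfying (S), conditions (C1) and (C3) suffice, and the conjugate gradient parameters may even be small constants. We have not tried to optimize the constant in Remark 1.
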